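# Reinforcement Learning under Feature Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in linear Markov decision processes whose states are hidden and whose feature vectors are seen only through noise. Our main result shows that unbiasedness of the noise, with a second moment bound, already removes the exponential cost of exploration. The noise may be unknown, may depend on the hidden state, and may be correlated across actions. For $d$-dimensional features, $K$ actions and horizon $H$, our algorithm *NSpan* evaluates every policy in a class $\Pi$ to accuracy $\alpha$ from $(dK)^{O(\log H)}\alpha^{-4}(\log|\Pi|+b)$ episodes, up to scale parameters, where $b$ is the number of bits of memory a policy may use. This holds even when no window of future observations reveals the value of the state. For additive noise that is independent across actions, we obtain fully polynomial bounds. Gaussian noise of unknown covariance admits $\widetilde O(\sqrt{T\log|\Pi|})$ regret against any memoryless class, and sub-Gaussian noise of arbitrary unknown shape admits polynomial sample complexity against log-linear policies.

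## 1 Introduction

Linear features make exploration tractable in bandits and in reinforcement learning. In a linear Markov decision process (MDP), rewards and transitions are linear in a known feature vector, and a near-optimal policy can be learned from polynomially many episodes however large the state space is (Jin et al., 2020). In applications, however, features are measured, predicted or privatized, so the learner sees $x=z+\varepsilon$ in place of the true vector $z$.

Yun et al. (2017) asked what remains of linear realizability under such uncertainty. For contextual bandits, they observed that action-specific noise rules out sub-linear regret against a player who sees $z$. They therefore measured regret relative to the best hypothesis acting on $x$. They bounded this relative regret for Gaussian features and proposed a heuristic for general distributions.

In a bandit, one can always ignore the linear structure and evaluate all policies by playing at random. Over $H$ steps this costs a factor $K^H$, so the structure becomes indispensable. Without information about $z$, a combination lock with $d=2$ already needs exponentially many episodes (Krishnamurthy et al., 2016). We ask whether *noisy* features still guide exploration. Two difficulties arise:

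$\mathcal I1$. An action chosen by looking at $x$ is correlated with the noise. The chosen feature vector is therefore biased, and the bias depends on unknown distributions.

$\mathcal I2$. The process is partially observed. Good policies may need memory, the best action depends on how the current step was reached, and exploration bonuses, which are nonlinear in $z$, cannot be computed.

**Contribution.** We first consider arbitrary unbiased noise. Theorem 1 evaluates a whole policy class with a number of episodes that is quasi-polynomial in the problem size and linear in the number of memory bits. To our knowledge, the only earlier bounds that apply to this model are exponential. With finitely many observations, the result extends to the optimal history-dependent policy (Corollary 2). The algorithm never corrects the bias in $\mathcal I1$. It splits the horizon in half recursively, and uses the features for estimation only at steps where it acts at random.

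We next consider additive noise that is independent of the state and across actions, as in Section 4 of Yun et al. (2017). Here the bias can be corrected without knowing the noise law. This gives $\sqrt T$ relative regret for Gaussian noise (Theorem 3) and polynomial sample complexity for non-Gaussian noise (Theorem 4). No result assumes anything about the distribution of the true features, or about reachability. All results concern the number of episodes, and we do not claim computational efficiency.

**Related works.** Bandits with noisy contexts were studied further by Kirschner & Krause (2019), Kim et al. (2023), Guo et al. (2024) and Park & Faradonbeh (2024). In those models, actions do not influence future contexts.

General partially observed problems can be solved by importance sampling at cost $K^H$ (Kearns et al., 1999). The main tractable classes assume that a short window of observations reveals the state distribution or a predictive state (Liu et al., 2022; Golowich et al., 2022; Chen et al., 2023), or that it decodes the state (Efroni et al., 2022). Closest to our work, Uehara et al. (2022) compete with a policy class given *value link functions*, which are functions of future observations whose conditional mean is the value of the hidden state. Section 3.1 shows that these need not exist under unbiased noise. For low-rank MDPs with visible states and no features, Sekhari et al. (2021) showed that competing with a policy class is exponentially hard in the rank.

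*NSpan* uses the barycentric spanners of Awerbuch & Kleinberg (2004). Covering states through a spanner of mean vectors appears in Golowich et al. (2022) and Mhammedi et al. (2023). Describing a system by finitely many suffix experiments is classical in automata learning (Beimel et al., 2000), and the halving recalls Savitch (1970). The algorithm of Section 4 is a variant of *OLIVE* (Jiang et al., 2017; Du et al., 2021), with adaptive phase lengths in the spirit of Dong et al. (2020). What is new in that section is the construction of link functions for an unknown noise law. The Gaussian construction uses Stein's identity (Stein, 1981), and a related band-limited estimator appears in Chen et al. (2025).

## 2 Preliminaries

An episode has steps $h=1,\dots,H$. The state $s_h$ is hidden and lies in an arbitrary measurable space, and $s_1$ has a fixed unknown law. Each of $K\ge2$ actions has a hidden feature vector $z_a(s)\in\mathbb R^d$ with $\|z_a(s)\|\le1$. The reward $y_h\in[0,1]$ and the next state satisfy

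$$\mathbb E[y_h\mid s_h,a_h]=z_{a_h}(s_h)^\top\theta_h,\qquad \mathbb P(s_{h+1}\in\cdot\mid s_h,a_h)=z_{a_h}(s_h)^\top\mu_h(\cdot).\tag{1}$$

The vector $\theta_h$ and the vector of signed measures $\mu_h$ are unknown. For a known $B\ge1$, we assume $\|\theta_h\|\le B$ and $\|\int g\,d\mu_h\|\le B$ whenever $|g|\le1$. The usual normalization is $B=\sqrt d$.

Before acting, the learner receives an observation $o_h$ drawn from an unknown law that depends only on $h$ and $s_h$. It contains vectors $x_1(h),\dots,x_K(h)$, and possibly other information. For a known $\sigma\ge1$,

$$\mathbb E[x_a(h)\mid s_h]=z_a(s_h),\qquad \mathbb E[\|x_a(h)\|^2\mid s_h]\le\sigma^2.\tag{2}$$

Given $(s_h,a_h)$, the pair $(y_h,s_{h+1})$ is independent of $o_h$ and of the past.

Let $J(\pi)$ be the expected total reward of a policy $\pi$ that acts on observations. For a class $\Pi$, put $J^\star=\max_{\pi\in\Pi}J(\pi)$. The relative regret of a learner that plays $\pi_t$ in episode $t$ is

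$$\overline R(T)=\sum_{t=1}^T\big(J^\star-J(\pi_t)\big).$$

We describe policies with memory by a *controller*. This is a set $\mathcal U$ of $N$ memory states together with known kernels $\kappa_h(a_h,u_{h+1}\mid u_h,o_h)$. Starting it from $u_1=u$ gives a policy with value $J(u)$. Any finite class $\Pi$ of policies with $b$ bits of memory fits in one controller with $N=2^b|\Pi|$.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $e_l$ is the $l$-th unit vector. We write $\varpi=3.14\ldots$, keeping $\pi$ for policies. A *spanner* of a finite family $\{v(u)\}\subset\mathbb R^d$ is a list $u^1,\dots,u^d$ with coefficients $c_k(u)\in[-1,1]$ such that $v(u)=\sum_kc_k(u)v(u^k)$ for all $u$. We add a dummy step $0$ with one state, $x_a=z_a=e_1$, and $\mu_0$ equal to $e_1$ times the law of $s_1$.

## 3 Arbitrary Feature Uncertainty

In this section we assume only (1) and (2).

### 3.1 Issues of Existing Methods under Noisy Features

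Unbiased features can conceal the relevant part of the state completely. Let the states be $(b,c)\in\{\pm1\}^2$ and the actions be $a=\pm1$. The next state is $(abc,c')$, where $c'$ is a fresh uniform sign. The only reward is $\mathbf 1\{abc=1\}$ at step $H$. This is a linear MDP with $d=2$, in which $z_a$ is the indicator vector of $abc$.

Put $z^0=(\frac12,\frac12)$. With probability $1-1/H$, the learner sees $c$ and $x_a=z^0$. Otherwise it does not see $c$, and it sees $x_a=z^0+H(z_a-z^0)$. Then (2) holds with $\sigma^2\le H$.

An observation shows either $c$ or $bc$, and each is uniform given $b$. Hence the observations are i.i.d. under every policy, whatever the current $b$ is. Now consider the policy that plays $a=c$ when it sees $c$, and plays at random otherwise. Its value from step $h$, averaged over $c$, is

$$\tfrac12+\tfrac b2\,(1-1/H)^{H-h+1}.$$

The value thus depends strongly on $b$, while the law of the future observations does not. No value link function exists, and no revealing condition holds for a window that ends before the final reward.

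### 3.2 Recursive Spanning for Noisy Features

We represent values by experiments that the learner can run.

**Probes.** A *probe at step $h$* takes over an episode after $a_h$ is played and returns a number $Y$. Either $Y=cy_h$ with $|c|\le1$, or $Y$ is obtained by playing and observing steps $h+1,h+2,\dots$ alone, with $\mathbb E[Y^2\mid s_{h+1}]\le1$. By (1), each probe $g$ has a vector $w(g)$ such that

$$\mathbb E[Y\mid s_h=s,a_h=a]=z_a(s)^\top w(g)\in[-1,1],\qquad\|w(g)\|\le B.$$

A *roll-in* $\rho$ to step $i$ is a procedure for playing the steps before $i$. Define

$$\|w\|_\rho=\mathbb E_\rho\frac1K\sum_a|z_a(s_i)^\top w|,\qquad S_\rho=\mathbb E_\rho\frac1K\sum_az_a(s_i)z_a(s_i)^\top .$$

To *test* a probe $g$ at step $i$, we run $\rho$, draw $a_i$ uniformly, and run $g$. Given $(s_i,a_i)$, the output $Y$ is independent of $o_i$. This and the Cauchy–Schwarz inequality give

$$\mathbb E[x_{a_i}(i)\,Y]=S_\rho w(g),\qquad \|w\|_\rho^2\le\|w\|\,\|S_\rho w\|.\tag{3}$$

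So the learner can discover linear relations among probes, although it cannot identify $S_\rho$ or $w(g)$.

Let $f$ be a probe at step $j\ge i$, and let $F:\mathcal U\to[-1,1]$. We define a probe $f_{i,u}$ at step $i$. It starts the controller from $u_{i+1}=u$, runs it through step $j$, then runs $f$ and multiplies the output by $F(u_{j+1})$.

The call *NSpan*$(\rho,i,j,f,F)$ returns probes $g_1,\dots,g_d$ at step $i$ and functions $c_k:\mathcal U\to[-1,1]$. Its *error* is

$$\max_{u}\Big\|w(f_{i,u})-\sum_kc_k(u)w(g_k)\Big\|_\rho.\tag{4}$$

For a step $m\ge i+2$, let $\mathbb E_u$ refer to running $\rho$, drawing $a_i$ uniformly, and then following the controller from $u_{i+1}=u$. Put

$$\bar z(u)=\mathbb E_u\frac1K\sum_az_a(s_{m-1}).$$

Let $X_l$ be the probe at step $m-2$ that returns $\frac1{K\sigma}\sum_ae_l^\top x_a(m-1)$. Its mean output under $\mathbb E_u$ is $e_l^\top\bar z(u)/\sigma$.

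**Algorithm 1** *NSpan*$(\rho,i,j,f,F)$

1. If $j-i\le2$, estimate $v(u)\approx S_\rho w(f_{i,u})$ for all $u$ by importance sampling, and go to line 6. Otherwise set $m=i+\lceil(j-i)/2\rceil$.
2. For each $l\le d$, call *NSpan*$(\rho,i,m-2,X_l,1)$ and test the returned probes. Combine their mean outputs with the returned coefficients, and multiply by $\sigma$. This gives coordinate $l$ of an estimate $\widehat z(u)$ of $\bar z(u)$.
3. Take a spanner $\bar u^1,\dots,\bar u^d$ of $\{\widehat z(u)\}$. Define a roll-in $\rho'$ to step $m$: run $\rho$, draw $a_i$ uniformly, follow the controller from a uniformly chosen $\bar u^k$ through step $m-2$, and draw $a_{m-1}$ uniformly.
4. Let $(g_k,c_k)_{k\le d}$ be the output of *NSpan*$(\rho',m,j,f,F)$.
5. For each $k\le d$, let $(g_{kl},c_{kl})_{l\le d}$ be the output of *NSpan*$(\rho,i,m,g_k,c_k)$. Estimate $v_{kl}\approx S_\rho w(g_{kl})$ by (3), and set $v(u)=\sum_{k,l}c_{kl}(u)v_{kl}$.
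6. Take a spanner $u^1,\dots,u^d$ of $\{v(u)\}$. Return the probes $f_{i,u^k}$ and the spanner coefficients.

To evaluate policies, we call *NSpan* once for each $h$, with $i=0$, $j=h$, $F=1$ and the probe $f$ that returns $y_h$. We test the returned probes, combine their mean outputs with the returned coefficients, and sum over $h$. Call the result $\widehat J(u)$.

**Theorem 1** *Assume (1) and (2). For every controller with $N$ memory states and all $\alpha,\delta\in(0,1)$, the above procedure uses at most*

$$(2dKB\sigma)^{O(\log 2H)}\;\alpha^{-4}\,\log(2N/\delta)$$

*episodes, and $\max_u|\widehat J(u)-J(u)|\le\alpha$ with probability at least $1-\delta$. The constant in the exponent is absolute.*

The proof is in Appendix B. Committing to the best estimated policy gives relative regret $(2dKB\sigma)^{O(\log 2H)}\,T^{4/5}\log^{1/5}(2N/\delta)$. Because memory enters only through $\log N$, policies may store their entire history, which yields the following consequence.

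**Corollary 2** *If observations take values in a finite set $\mathcal O$, then*

$$(2dKB\sigma)^{O(\log 2H)}\,|\mathcal O|\,\alpha^{-4}\log\frac{2|\mathcal O|}{\alpha\delta}$$

*episodes suffice to find, with probability at least $1-\delta$, a policy that is $\alpha$-optimal among all policies depending on past observations and actions.*

**Proof strategy for Theorem 1.** Unbiasedness is used twice. First, after a uniform action the law of the next state is determined by an observable mean, and $K$ times this law dominates the law after any other action rule. Hence $\rho'$ covers all policies at the midpoint. Second, by (3), every continuation from the midpoint can be written, on the covered states, as a combination of $d$ probes.

These probes replace the missing link functions. The first half evaluates them by running them, so the selection bias $\mathcal I1$ never appears. Line 6 keeps the number of probes at $d$. Each level of the recursion multiplies the error by a polynomial factor, and there are about $\log_2H$ levels.

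The square root implicit in (3) must not be iterated, since that would make the cost exponential in $H$. We apply it only to fresh sampling error, and the error inherited from recursive calls passes through linearly.

## 4 Additive Feature Uncertainty

We now assume that the observation is $x(h)=(x_1(h),\dots,x_K(h))$ with $x_a(h)=z_a(s_h)+\varepsilon_a(h)$. The noise vectors have mean zero and are independent of each other, of the state and of the past. We strengthen (2) to $\mathbb E[\exp(\|x_a(h)\|^2/\sigma^2)\mid s_h]\le2$. Policies in this section are memoryless, of the form $\pi_h(a\mid x)$.

Both results use the same elimination scheme. A hypothesis $f$ specifies a policy $\pi_f$, a claimed value $v_f\in[0,H]$, and candidate link functions. A *round* for a policy $\pi$ is an experiment that produces residuals $\ell_0(f),\dots,\ell_H(f)$ for all hypotheses at once. The parameters $\gamma$ and $n_0$ are set in Appendix C.

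**Algorithm 2** *NElim*

Repeat the following phase until $T$ rounds have been played.

1. Keep the hypotheses $f$ such that, for every $h$ and every earlier phase, the sum of $\ell_h(f)$ over that phase is at most $\gamma\sqrt n$ in absolute value, where $n$ is the length of the phase.
2. Choose a kept $f$ whose $v_f$ is within $1/T$ of the supremum.
3. Play rounds for $\pi_f$. End the phase after the first $n$ for which the sum of $\sum_h\ell_h(f)$ over its $n$ rounds exceeds $3(H+1)\gamma\sqrt{n_0n}$.

### 4.1 Gaussian Noise

Let $\varepsilon_a(h)\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma$ is unknown, and $\Sigma\succeq\sigma_0^2I$ for a known $\sigma_0>0$.

**Theorem 3** *Under Gaussian noise, for every finite class $\Pi$ of memoryless policies, NElim has*

$$\overline R(T)\le\mathrm{poly}\big(d,H,K,B,\sigma,\sigma_0^{-1},\log(T/\delta)\big)\sqrt{T\log(2|\Pi|)}$$

*with probability at least $1-\delta$.*

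The order $\sqrt T$ is necessary already for two-armed bandits. The proof is in Appendix D, and the idea is as follows. By Stein's identity, the selection bias equals $\Sigma$ times an averaged gradient of the policy. We append an estimate of this gradient to the selected feature vector. In the resulting $2d$ coordinates, the unknown $\Sigma$ is absorbed into the coefficient vector. The augmented vector can be computed for every policy from any episode, so no forced exploration is needed.

### 4.2 Non-Gaussian Noise

Let the noise laws be arbitrary and unknown. They may be discrete or degenerate, and may vary with $a$ and $h$. For $A\ge1$, let $\Pi_A$ be the class of log-linear policies

$$\pi_h(a\mid x)\propto\exp(\vartheta_h^\top x_a),\qquad\|\vartheta_h\|\le A.$$

**Theorem 4** *Under arbitrary additive noise as above, NElim uses*

$$\mathrm{poly}\Big(d,H,K,B,\sigma,\log\frac{A}{\alpha\delta}\Big)\,\alpha^{-4}$$

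*episodes and returns, with probability at least $1-\delta$, a policy that is $\alpha$-optimal in $\Pi_A$.*

The proof is in Appendix E. We expand the policy in sinusoids and correct the bias at each frequency. Where the characteristic function of the noise is too small to divide by, that frequency also contributes little to the value.

Since $A$ enters only logarithmically, the theorem also covers the hypotheses $\arg\max_a\vartheta_h^\top x_a$ of Yun et al. (2017) under a weak condition. Suppose $\vartheta^\top(\varepsilon_a-\varepsilon_{a'})$ has density at most $L$ for all unit $\vartheta$ and $a\ne a'$. Then the log-linear policy with parameter $A\vartheta$ disagrees with the maximizer with probability at most $K^2L/A$ per step.

## 5 Conclusion

Noisy features retain much of the power of exact ones for exploration. Any unbiased noise permits quasi-polynomial learning against policy classes with large memory, and additive noise permits polynomial learning in the settings of Section 4. We have not determined whether the exponent $O(\log H)$ in Theorem 1 can be made constant, or whether $\alpha^{-4}$ can be improved. Computationally efficient versions also remain open.

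## A Tail Bounds and Spanners

We use three standard facts.

1. (Median of means) For i.i.d. variables with second moment at most $v$, the median of $\lceil8\log(1/\delta)\rceil$ averages of $\lceil4v/t^2\rceil$ samples each is within $t$ of the mean with probability at least $1-\delta$. For vectors we apply this to each coordinate.
2. (Azuma) A sum of $n$ martingale differences that are conditionally sub-Gaussian with parameter $c$ is at most $c\sqrt{2n\log(2/\delta)}$ in absolute value with probability at least $1-\delta$.
3. (Spanners) Every finite family in $\mathbb R^d$ has a spanner. Choose from the family a basis of its span with maximal volume, apply Cramer's rule, and pad the list using zero coefficients (Awerbuch & Kleinberg, 2004).

## B Proof of Theorem 1

Set

$$\bar r=\lceil\log_2H\rceil,\qquad\Gamma=21K^2B\sigma d^4,\qquad\eta=\frac{\alpha^2}{16H^2\Gamma^{2\bar r}d^6B},\qquad\lambda_0=2d^3\sqrt{B\eta}.$$

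Note that $d\eta\le\lambda_0$.

**Sampling.** Every experiment uses fresh episodes, and every scalar or vector mean is estimated to Euclidean accuracy $\eta$ by median of means. In a test, $\mathbb EY^2\le1$ and $\mathbb E\|x_{a_i}(i)Y\|^2\le\sigma^2$.

In line 1, we run $\rho$, draw $a_i,\dots,a_j$ uniformly, and run $f$ to obtain $Y$. With $u_{i+1}=u$, let

$$W_u=\sum_{u_{i+2},\dots,u_{j+1}}F(u_{j+1})\prod_{h=i+1}^jK\kappa_h(a_h,u_{h+1}\mid u_h,o_h).$$

Then $|W_u|\le K^2$ and $\mathbb E[x_{a_i}(i)W_uY]=S_\rho w(f_{i,u})$. The same episodes serve all $u$.

A call with $2<j-i\le2^{r+1}$ makes $2d+1$ recursive calls, each on an interval of length at most $2^r$. So there are at most $H(2d+2)^{\bar r}$ calls. Each runs at most $2d^2$ experiments of its own, and the final evaluation adds $Hd$. The total number of experiments is at most $Q=3d^2H(2d+2)^{\bar r}$.

Each experiment is fixed given the earlier data. By a union bound,

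$$O\big(K^4\sigma^2d\,\eta^{-2}\log(QdN/\delta)\big)$$

episodes per experiment make all estimates accurate with probability at least $1-\delta$. Multiplying by $Q$ and using $H\le2^{\bar r}$ gives the stated number of episodes. From now on we assume that all estimates are accurate.

**Error of the recursion.** The following lemma is proved in Appendix B.1.

**Lemma 5** *For $r\ge0$, every call with $j-i\le2^{r+1}$ has error (4) at most $\Gamma^r\lambda_0$.*

**Evaluation.** In any test, the mean output of a probe is a linear function of its vector $w$, and this function is bounded by $\|w\|_\rho$. So if a call has error at most $\lambda$, combining the estimated mean outputs of its probes gives the mean output of each $f_{i,u}$ to within

$$\lambda+d\eta.\tag{5}$$

For the top-level call with $j=h$, that mean output is the expected reward of policy $u$ at step $h$. Therefore

$$|\widehat J(u)-J(u)|\le H(\Gamma^{\bar r}\lambda_0+d\eta)\le2H\Gamma^{\bar r}\lambda_0=\alpha.\qquad\blacksquare$$

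### B.1 Proof of Lemma 5

Write $w_i(u)=w(f_{i,u})$.

**Compression.** We first analyze line 6. Suppose there are vectors $\widetilde w(u)$ such that, for all $u$,

$$\|w_i(u)-\widetilde w(u)\|_\rho\le\lambda',\qquad\|\widetilde w(u)\|\le d^2B,\qquad\|v(u)-S_\rho\widetilde w(u)\|\le d^2\eta.\tag{6}$$

Fix $u$, let $v(u)=\sum_kb_kv(u^k)$ be its spanner representation, and put $D=\widetilde w(u)-\sum_kb_k\widetilde w(u^k)$. Then

$$\|D\|\le(d+1)d^2B,\qquad\|S_\rho D\|\le(d+1)d^2\eta.$$

By (3), $\|D\|_\rho\le\lambda_0$. Replacing each $\widetilde w$ by $w_i$ shows that the call has error at most

$$(d+1)\lambda'+\lambda_0.\tag{7}$$

If $j-i\le2$, then (6) holds with $\widetilde w=w_i$ and $\lambda'=0$, and the error is at most $\lambda_0$.

Now let $2<j-i\le2^{r+1}$. By induction, all recursive calls have error at most $\lambda=\Gamma^{r-1}\lambda_0$.

**Coverage of the midpoint.** By (5), line 2 gives

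$$\|\widehat z(u)-\bar z(u)\|\le\sigma\sqrt d\,(\lambda+d\eta)\le2\sigma\sqrt d\,\lambda.$$

The spanner in line 3 therefore gives, for each $u$,

$$\bar z(u)=\sum_kb_k\bar z(\bar u^k)+\xi,\qquad|b_k|\le1,\qquad\|\xi\|\le2(d+1)\sigma\sqrt d\,\lambda.$$

Let $\phi$ be any function on the states of step $m$ with $0\le\phi\le d+1$, and put $q=\int\phi\,d\mu_{m-1}$. Then $\|q\|\le(d+1)B$. Moreover $z_a(s)^\top q\ge0$ for all $(s,a)$ at step $m-1$, since it is a conditional mean of $\phi$.

However $a_{m-1}$ depends on the noise and the memory, it follows that

$$\mathbb E_u\phi(s_m)=\mathbb E_u\big[z_{a_{m-1}}(s_{m-1})^\top q\big]\le K\,\bar z(u)^\top q.$$

Each $\bar z(\bar u^k)^\top q$ is nonnegative, and their average over $k$ is $\mathbb E_{\rho'}\phi(s_m)$. Hence

$$\mathbb E_u\phi(s_m)\le Kd\,\mathbb E_{\rho'}\phi(s_m)+8KB\sigma d^{5/2}\lambda.\tag{8}$$

**Second half.** With the output of line 4, define

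$$\Delta(u')=w(f_{m,u'})-\sum_kc_k(u')w(g_k).$$

By induction, $\|\Delta(u')\|_{\rho'}\le\lambda$ for every $u'$.

The memory $u_{m+1}$ is correlated with the hidden state, so we need a bound with the maximum over $u'$ inside the expectation. Let

$$\phi(s)=\max_{a,u'}|z_a(s)^\top\Delta(u')|\in[0,d+1].$$

The family $\{\Delta(u')\}$ lies in $\mathbb R^d$, so it has a spanner, with vectors $\Delta^1,\dots,\Delta^d$. Thus

$$\phi(s)\le\sum_a\sum_l|z_a(s)^\top\Delta^l|,\qquad\text{and so}\qquad\mathbb E_{\rho'}\phi(s_m)\le Kd\lambda.\tag{9}$$

This step avoids any dependence on $N$.

**First half.** Let $w^{(k)}(u)$ be the target vector of the $k$-th call in line 5. Conditioning on $s_i=s$, $a_i=a$ and $u_{i+1}=u$, the Markov property gives

$$z_a(s)^\top w^{(k)}(u)=\mathbb E\big[c_k(u_{m+1})\,z_{a_m}(s_m)^\top w(g_k)\big],$$

$$z_a(s)^\top w_i(u)=\mathbb E\big[z_{a_m}(s_m)^\top w(f_{m,u_{m+1}})\big].$$

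Subtract the first identity, summed over $k$, from the second. The right side becomes $\mathbb E[z_{a_m}(s_m)^\top\Delta(u_{m+1})]$. Taking absolute values and averaging over $(s,a)$, we obtain from (8) and (9)

$$\Big\|w_i(u)-\sum_kw^{(k)}(u)\Big\|_\rho\le\mathbb E_u\phi(s_m)\le\big(K^2d^2+8KB\sigma d^{5/2}\big)\lambda.$$

Set $\widetilde w(u)=\sum_{k,l}c_{kl}(u)w(g_{kl})$. The $d$ calls in line 5 give

$$\Big\|\sum_kw^{(k)}(u)-\widetilde w(u)\Big\|_\rho\le d\lambda.$$

So the first condition in (6) holds with $\lambda'=10K^2B\sigma d^3\lambda$. The other two hold because $\widetilde w(u)$ has $d^2$ terms with coefficients in $[-1,1]$.

By (7), the error of the call is at most $20K^2B\sigma d^4\lambda+\lambda_0\le\Gamma\lambda$. $\blacksquare$

### B.2 Proof of Corollary 2

Let $M_h(o,a)=\int\mathbb P(o_h=o\mid s)\,z_a(s)\,\mu_{h-1}(ds)^\top$. Its entries lie in $[-B,B]$. For a deterministic history-dependent policy, (1) gives

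$$J(\pi)=\sum_h\sum_{o_1,\dots,o_h}\theta_h^\top M_h(o_h,a_h)\cdots M_1(o_1,a_1)e_1,$$

where the actions are those chosen by $\pi$. Randomized policies do no better than the best deterministic one.

This formula is a polynomial in $p=H(|\mathcal O|Kd^2+d)$ parameters. On $[-B,B]^p$ it is Lipschitz in the maximum norm with constant $H(H+1)(|\mathcal O|dB)^H$, uniformly in $\pi$.

Take a grid such that rounding to it changes every value by at most $\alpha/4$. For each grid point, choose a deterministic policy that maximizes the polynomial. One of these policies is $\alpha/2$-optimal for the true parameters.

Form a controller whose memory holds the grid point and the past observations. Then

$$\log N=O\big(pH\log(2|\mathcal O|dBH/\alpha)\big).$$

Apply Theorem 1 with accuracy $\alpha/4$ and return the policy with the best estimate. $\blacksquare$

## C Analysis of *NElim*

Let $\bar\ell_h(\pi,f)$ be the mean of $\ell_h(f)$ in a round for $\pi$, and let $\pi_t$ be the policy of round $t$.

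**Lemma 6** *Suppose the following hold, with $\beta,M\ge1$ and $\eta\ge0$.*

*(a) $\sum_h\bar\ell_h(\pi_f,f)=v_f-J(\pi_f)$ for all $f$.*

*(b) Some $f^\star$ has $v_{f^\star}=J^\star$ and $|\bar\ell_h(\pi,f^\star)|\le\eta$ for all $\pi,h$.*

*(c) $|\bar\ell_h(\pi,f)-m_h(\pi)^\top\Delta_h(f)|\le\eta$ for some vectors $m_h(\pi),\Delta_h(f)\in\mathbb R^D$ of norm at most $M$.*

*(d) Over any $n$ consecutive rounds among the first $T$, the sum of $\ell_h(f)-\bar\ell_h(\pi_t,f)$ is at most $\beta\sqrt n$ in absolute value, for all $f,h$.*

*Set $\gamma=\beta+\eta\sqrt T$, and let $n_0=O(D\log(2DMT))$ be the least positive integer with $2^{n_0}>(1+n_0M^4T)^D$. Then*

$$\sum_{t=1}^T\big(J^\star-J(\pi_t)\big)\le5(H+1)^{3/2}\gamma n_0\sqrt T+1.$$

*The policy of the longest phase is suboptimal by at most this bound divided by $T$.*

*Proof.* By (b) and (d), $f^\star$ is always kept. So the hypothesis $f_k$ chosen in phase $k$ has $v_{f_k}\ge J^\star-1/T$.

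Let $n_k$ be the length of phase $k\ge1$, and put $p_{k,h}=\sqrt{n_k}\,m_h(\pi_{f_k})$. By (c), (d) and the keeping rule,

$$|p_{j,h}^\top\Delta_h(f_k)|\le2\gamma\qquad\text{for all }j<k.$$

If phase $k$ ends by the rule in line 3, then for some $h$,

$$p_{k,h}^\top\Delta_h(f_k)>3\gamma\sqrt{n_0}-\gamma\ge2\gamma\sqrt{n_0}.$$

Charge the phase to that $h$.

Fix $h$, and let $V=M^{-2}I+\sum_jp_{j,h}p_{j,h}^\top$, where the sum runs over the earlier phases charged to $h$. At each of the first $n_0$ charges,

$$\Delta_h(f_k)^\top V\Delta_h(f_k)\le1+4\gamma^2(n_0-1)\le4\gamma^2n_0.$$

By Cauchy–Schwarz, $p_{k,h}^\top V^{-1}p_{k,h}\ge1$, so the charge at least doubles $\det V$. But $n_0$ charges can multiply $\det V$ by at most $(1+n_0M^4T)^D<2^{n_0}$. Hence each $h$ is charged fewer than $n_0$ times, and there are at most $(H+1)n_0$ phases.

Phase $k$ did not end after $n_k-1$ rounds. By (a) and (d), and bounding its last round by $H$,

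$$n_k\big(v_{f_k}-J(\pi_{f_k})\big)\le3(H+1)\gamma\sqrt{n_0n_k}+(H+1)\beta\sqrt{n_k}+H\le5(H+1)\gamma\sqrt{n_0n_k}.$$

Summing over phases with Cauchy–Schwarz proves the first claim. The longest phase has $n_k\ge T/((H+1)n_0)$, which proves the second. $\blacksquare$

## D Proof of Theorem 3

For a bounded function $g$ on $\mathbb R^{Kd}$, a coordinate direction $e$ and $\Omega>0$, define

$$\mathcal D_eg(x)=\frac{4\Omega}{\varpi^2}\sum_{k\in\mathbb Z}\frac{(-1)^k}{(2k+1)^2}\;g\Big(x+\frac{(2k+1)\varpi}{2\Omega}\,e\Big).$$

This is the classical interpolation formula for the derivative of a band-limited function (Boas, 1954). The absolute values of its coefficients sum to $\Omega$.

Let $\mathcal D_ag\in\mathbb R^d$ collect these quantities over the coordinates of $x_a$. Define

$$\psi_h^\pi(x)=\sum_a\begin{pmatrix}\pi_h(a\mid x)\,x_a\\ \mathcal D_a[\pi_h(a\mid\cdot)](x)\end{pmatrix}\in\mathbb R^{2d},\qquad L=[\,I,\;-\Sigma\,].$$

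The learner can compute $\psi_h^\pi$, and $\|\psi_h^\pi(x)\|\le\max_a\|x_a\|+K\sqrt d\,\Omega$. Also $\|\Sigma\|\le\sigma^2$ by (2).

**Lemma 7** *For an absolute constant $C$, every memoryless $\pi$ and every state $s$,*

$$\big\|L\,\mathbb E[\psi_h^\pi(x)\mid s]-\mathbb E_\pi[z_{a_h}(s)\mid s]\big\|\le\eta_0:=C\sigma^2K\sqrt d\,\sigma_0^{-1}e^{-\sigma_0^2\Omega^2/4}.$$

**Hypotheses.** Let $f=(\pi_f,v_f,w_1,\dots,w_H)$ with $\pi_f\in\Pi$, $w_h\in\mathbb R^{2d}$ and $\|w_h\|\le4\sigma^2BH$. Put $G_h^f=w_h^\top\psi_h^{\pi_f}$ and $G_{H+1}^f=0$. A round for $\pi$ is one episode of $\pi$, with residuals

$$\ell_0(f)=v_f-G_1^f(x(1)),\qquad\ell_h(f)=w_h^\top\psi_h^\pi(x(h))-y_h-G_{h+1}^f(x(h+1)).$$

Below, $P$ denotes a polynomial in $d,H,K,B,\sigma,\Omega$ and $\log(T/\delta)$, which may change from line to line.

**Conditions of Lemma 6.** For $\pi=\pi_f$, the residuals sum to $v_f-\sum_hy_h$. This gives (a).

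Let $\pi^\star$ be optimal in $\Pi$, and let $V_h^\star(s)$ be its value from a hidden state. Since $\pi^\star$ is memoryless, its action value is $z_a(s)^\top q_h^\star$, where

$$q_h^\star=\theta_h+\int V_{h+1}^\star\,d\mu_h,\qquad\|q_h^\star\|\le2BH.\tag{10}$$

Take $f^\star=(\pi^\star,J^\star,L^\top q_1^\star,\dots,L^\top q_H^\star)$. By Lemma 7, $\mathbb E[G_h^{f^\star}\mid s]$ is within $2BH\eta_0$ of $V_h^\star(s)$. The mean of $(L^\top q_h^\star)^\top\psi_h^\pi(x(h))$ is within the same distance of $\mathbb E_\pi[z_{a_h}(s_h)^\top q_h^\star]$. By (1) and (10), $|\bar\ell_h(\pi,f^\star)|\le4BH\eta_0$. This gives (b).

For $h\ge1$, put

$$q_h(f)=\theta_h+\int\mathbb E[G_{h+1}^f\mid s]\,\mu_h(ds),\qquad m_h(\pi)=\mathbb E_\pi\psi_h^\pi(x(h)),\qquad\Delta_h(f)=w_h-L^\top q_h(f).$$

All three have norm at most $P$. By (1),

$$\bar\ell_h(\pi,f)=m_h(\pi)^\top w_h-\mathbb E_\pi[z_{a_h}(s_h)]^\top q_h(f).$$

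By Lemma 7, this is within $P\eta_0$ of $m_h(\pi)^\top\Delta_h(f)$. The mean $\bar\ell_0$ does not depend on $\pi$, so it factors with $m_0=e_1$. Thus (b) and (c) hold with $D=2d$, $M\le P$ and $\eta=P\eta_0$.

For fixed $\pi_f$, each residual is affine in $(v_f,w_1,\dots,w_H)$. Its random coefficients are $y_h$ and coordinates of the vectors $\psi$, which are conditionally sub-Gaussian with parameter $P$ after centering. Apply Azuma's inequality to each coefficient, with a union bound over coordinates, steps, policies and the at most $T^2$ intervals of rounds. Then (d) holds with probability at least $1-\delta$, with $\beta=P\sqrt{\log(2|\Pi|)}$.

**Regret analysis.** Taking $\Omega$ to be $\sigma_0^{-1}$ times a logarithmic factor makes $\eta\le T^{-1/2}$. Rounds are episodes, so Lemma 6 proves the theorem. $\blacksquare$

### D.1 Proof of Lemma 7

Fix $a$, and let $g=\pi_h(a\mid\cdot)$ and $\bar g(z)=\mathbb Eg(z+\varepsilon)$. Differentiating the Gaussian density gives Stein's identity

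$$\mathbb E[\varepsilon_a\,g(z+\varepsilon)]=\Sigma\nabla_{z_a}\bar g(z).$$

After summing over $a$, it therefore suffices to show, for every coordinate direction $e$, that

$$|\mathcal D_e\bar g-\partial_e\bar g|\le C\sigma_0^{-1}e^{-\sigma_0^2\Omega^2/4}.$$

By rescaling we may take $\sigma_0=1$. Since $\Sigma\succeq I$, the restriction of $\bar g$ to any line in direction $e$ is the convolution of a function bounded by $1$ with the standard normal density $\varphi$. So the error is at most $\|k\|_{L^1}$, where $k=\mathcal D\varphi-\varphi'$.

The Fourier multiplier of $\mathcal D$ is $\mathrm i\tau(\omega)$, where

$$\tau(\omega)=\frac{8\Omega}{\varpi^2}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\sin\frac{(2n+1)\varpi\omega}{2\Omega}.$$

This is the triangle wave that equals $\omega$ on $[-\Omega,\Omega]$, and it is $1$-Lipschitz.

Hence $\widehat k(\omega)=\mathrm i(\tau(\omega)-\omega)e^{-\omega^2/2}$ is absolutely continuous and vanishes on $[-\Omega,\Omega]$. Elsewhere, both $|\widehat k|$ and $|\widehat k'|$ are at most $2(1+\omega^2)e^{-\omega^2/2}$. By Cauchy–Schwarz with the weight $1+t^2$ and Plancherel's theorem,

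$$\|k\|_{L^1}\le\|\widehat k\|_{L^2}+\|\widehat k'\|_{L^2}\le Ce^{-\Omega^2/4}.\qquad\blacksquare$$

## E Proof of Theorem 4

For a parameter $\vartheta$ with $\|\vartheta\|\le A$, let

$$t_a(x)=\vartheta^\top x_a-\log\sum_{a'\ne a}e^{\vartheta^\top x_{a'}}.$$

Fix $\zeta\in(0,1]$, and put

$$\mathcal W=\Big[\frac{\zeta}{AK\sigma},\frac1\zeta\Big],\qquad\Lambda=\int_{\mathcal W}\frac{d\omega}{\sinh\varpi\omega}\le1+\log\frac{AK\sigma}{\zeta}.$$

The *basic functions* are

$$e_l^\top x_a,\qquad e_l^\top x_a\sin(\omega t_a),\qquad\sin(\omega t_a),\qquad\cos(\omega t_a),$$

for $a\le K$, $l\le d$ and $\omega\in\mathcal W$. Let $\mathcal G_\vartheta$ consist of their integrals against signed measures of total variation at most

$$M_0=2KBH(1+\Lambda)\big(\sqrt d+4\sigma/\zeta\big).$$

This class does not depend on the noise law.

**Lemma 8** *Let $\pi\in\Pi_A$ have parameters $\vartheta_h$ and values $V_h^\pi$. For each $h$ there is $G_h\in\mathcal G_{\vartheta_h}$ such that, for all states $s$,*

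$$\big|\mathbb E[G_h(x)\mid s]-V_h^\pi(s)\big|\le KH(2+\Lambda)\zeta.$$

**Hypotheses.** Let $f=(\pi_f,v_f,G_1,\dots,G_H)$, where $\pi_f\in\Pi_A$ has parameters $\vartheta_h$ and $G_h\in\mathcal G_{\vartheta_h}$. Put $G_{H+1}=0$.

A round for $\pi$ has $H$ episodes. The $h$-th follows $\pi$ before step $h$, draws $a_h$ uniformly, and gives

$$\ell_h(f)=G_h(x(h))-K\pi_{f,h}(a_h\mid x(h))\big(y_h+G_{h+1}(x(h+1))\big).$$

The first episode also gives $\ell_0(f)=v_f-G_1(x(1))$. Below, $P$ denotes a polynomial in $d,H,K,B,\sigma$ and $\log(AT/(\zeta\delta))$.

**Conditions of Lemma 6.** For $h\ge1$, the function

$$r_h^f(s)=\mathbb E[\ell_h(f)\mid s_h=s]=\mathbb E_{\pi_f}\big[G_h(x(h))-y_h-G_{h+1}(x(h+1))\mid s_h=s\big]$$

does not depend on $\pi$. Telescoping under $\pi_f$ gives (a). Lemma 8, applied to a best policy in $\Pi_A$, gives (b) with $\eta=2KH(2+\Lambda)\zeta$.

For $h\ge2$, (1) gives

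$$\bar\ell_h(\pi,f)=\mathbb E_\pi[z_{a_{h-1}}(s_{h-1})]^\top\int r_h^f\,d\mu_{h-1}.$$

For $h\le1$, the mean does not depend on $\pi$. So (c) holds exactly, with $D=d$ and $M\le P/\zeta$.

The residuals are affine in the measures that define the $G_h$. For (d), it thus suffices to control the variables

$$g(x(h)),\qquad K\pi_{f,h}(a_h\mid x(h))\,y_h,\qquad K\pi_{f,h}(a_h\mid x(h))\,g(x(h+1))$$

uniformly over the basic functions $g$ and the parameters, and then to multiply by $2M_0+1$.

After centering, each of these variables is conditionally sub-Gaussian with parameter $P$. Each depends on discrete indices and on at most $2d+1$ real parameters. It is Lipschitz in those parameters with constant $O(KA\zeta^{-1}Z^2)$, where $Z=K+\max_{a,h}\|x_a(h)\|$.

We have $\mathbb EZ^2\le P$. By Markov's inequality, all observed values of $Z^2$ are at most $PT/\delta$ with probability at least $1-\delta/2$. Hence a parameter net of logarithmic size $P$ approximates all the sums, and their conditional means, to within $1$. Azuma's inequality on this net gives (d) with $\beta=P/\zeta$, with total failure probability at most $\delta$.

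**Sample complexity.** By Lemma 6, the policy of the longest phase is suboptimal by at most

$$P\Big(\frac1{\zeta\sqrt T}+\zeta\Big).$$

Take $\zeta=T^{-1/4}$, and take $T$ equal to $\alpha^{-4}$ times a sufficiently large polynomial in $d,H,K,B,\sigma$ and $\log(A/(\alpha\delta))$. The suboptimality is then at most $\alpha$, and the number of episodes is $HT$. $\blacksquare$

### E.1 Proof of Lemma 8

Fix $h$ and write $\vartheta=\vartheta_h$. As in (10), there is a vector $q$ with $\|q\|\le2BH$ and $|z_a(s)^\top q|\le H$ such that

$$V_h^\pi(s)=\sum_az_a(s)^\top q\;\mathbb E[\pi_h(a\mid x)\mid s].$$

The sine transform of $1/\sinh$ gives

$$\pi_h(a\mid x)=\frac12+\frac12\tanh\frac{t_a}2=\frac12+\int_0^\infty\frac{\sin(\omega t_a)}{\sinh\varpi\omega}\,d\omega.$$

The integrand is at most $|t_a|/\varpi$ in absolute value, and $\mathbb E[|t_a|\mid s]\le3AK\sigma$. So the frequencies below $\mathcal W$ contribute at most $\zeta$ in expectation. Those above $\mathcal W$ contribute at most $e^{-1/\zeta}\le\zeta$.

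For $\omega\in\mathcal W$, define

$$\chi_a(\omega)=\mathbb Ee^{\mathrm i\omega\vartheta^\top\varepsilon_a},\qquad b_a(\omega)=\mathbb E\big[\varepsilon_ae^{\mathrm i\omega\vartheta^\top\varepsilon_a}\big].$$

Neither depends on the state, and $\|b_a(\omega)\|\le2\sigma$.

Because $\varepsilon_a$ is independent of the other noise vectors, there is a complex number $C=C(s,a,\omega)$ with $|C|\le1$ such that

$$\mathbb E[e^{\mathrm i\omega t_a}\mid s]=\chi_aC,\qquad\mathbb E[x_ae^{\mathrm i\omega t_a}\mid s]=\big(z_a(s)\chi_a+b_a\big)C.$$

If $|\chi_a|\ge\zeta$, it follows that

$$\mathbb E\big[(x_a-b_a/\chi_a)\,e^{\mathrm i\omega t_a}\mid s\big]=z_a(s)\,\mathbb E[e^{\mathrm i\omega t_a}\mid s].$$

If $|\chi_a|<\zeta$, then $|\mathbb E[e^{\mathrm i\omega t_a}\mid s]|<\zeta$, and we drop that frequency. Set

$$G_h(x)=\sum_a\left(\frac{q^\top x_a}2+\int_{\mathcal W\cap\{|\chi_a|\ge\zeta\}}\operatorname{Im}\Big[q^\top(x_a-b_a/\chi_a)\,e^{\mathrm i\omega t_a}\Big]\frac{d\omega}{\sinh\varpi\omega}\right).$$

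For each action, the truncated frequencies cost at most $2H\zeta$ and the dropped ones at most $H\Lambda\zeta$. This gives the stated error.

Finally, expanding the imaginary part writes $G_h$ in terms of the basic functions, with total variation at most

$$K\|q\|\Big(\tfrac12\sqrt d+\Lambda\big(\sqrt d+4\sigma/\zeta\big)\Big)\le M_0.$$

Hence $G_h\in\mathcal G_\vartheta$. $\blacksquare$
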